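# A Short Proof of the Subgraph Bound in Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganu and Kveton bounded the difference between the harmonic solution (HS) on a graph and the HS on an ε-subgraph. We prove their bound, with the same constant, by an induction whose only step is the triangle inequality. The argument also covers the regularized and normalized Laplacians. Their paper makes a companion claim, that no vertex outside the core is predicted with high confidence on the full graph. We show that this claim is false, and that it becomes true after a change of boundary condition.

## 1. INTRODUCTION

Graph-based semi-supervised learning spreads a few known labels over a similarity graph. The harmonic solution [9] does so by making each unlabeled vertex the average of its neighbors. Computing it on a large graph is expensive, so Ganu and Kveton [2] proposed to compute it on a subgraph in which every vertex of confidence above ε keeps all of its neighbors. Their main result [2, Proposition 2] is that a subgraph prediction of confidence $p>\varepsilon$ is within $(1-p)/(1-\varepsilon)$ of the prediction on the full graph.

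We give a simpler proof of this result. Once the denominator is cleared, the bound reads:

$$\text{confidence}+(1-\varepsilon)\cdot\text{error}\le 1.$$

The left-hand side is a sum of two norms, so the inequality survives averaging. Repeated averaging turns the subgraph solution into the full solution, and the bound follows.

One claim of [2] cannot be reproved. Its Proposition 1, repeated for the normalized Laplacian in the first half of its Proposition 4, fails on a graph with seven vertices. The error bound does not depend on that claim.

Section 2 recalls the HS and the earlier arguments. Section 3 proves the bound. Section 4 gives the counterexample and a corrected statement.

Our notation follows [2]. There are $n$ vertices, split into a labeled set $l$ and an unlabeled set $u$, and there are $c$ classes. An $n\times c$ matrix $F$ has rows $\mathbf f_i$, entries $f_i[k]$, and blocks $F_l$ and $F_u$. The *confidence* at vertex $i$ is $\|\mathbf f_i\|_\infty=\max_k|f_i[k]|$.

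## 2. RELATED WORK

Let $W$ be a graph with symmetric weights $w_{ij}\ge0$, degrees $d_i=\sum_jw_{ij}$, and a labeled vertex in each component. The rows of $F_l$ are given and lie in $[0,1]^c$. Ordinarily they are the indicator vectors of the known classes. Define the matrix $P$ by:

$$p_{ij}=\begin{cases}w_{ij}/(d_i+\gamma)& i\in u\\ \mathbb 1\{i=j\}& i\in l.\end{cases}$$

The HS is the solution of $F=PF$ with the given labeled rows. The choice $\gamma=0$ gives the usual HS [9], and $\gamma>0$ gives the regularized HS [3]. In both cases, $P$ is nonnegative and its row sums are at most one.

We use one standard fact, the convergence of *label propagation* [8]:

$$P^tX\to F\quad\text{for every }X\text{ with }X_l=F_l.\tag{1}$$

Indeed, every vertex has a path to $l$, so the row sums of $(P_{uu})^n$ are less than one and $(P_{uu})^t\to0$. Hence $I-P_{uu}$ is invertible, $F$ exists and is unique, and $(P^tX-F)_u=(P_{uu})^t(X-F)_u\to0$. Multiplication by $P$ keeps entries in $[0,1]$, so the entries of $F$ lie in $[0,1]$ as well.

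### 2.1 Local approximations

The only earlier proof of the bound that we know of is that of Ganu and Kveton [2]. It divides random walks into those that stay in the core and those that do not, and divides the second group again by the first surface vertex visited. It then solves for the mass of the first group, estimates the resulting ratio, optimizes over classes, and compares the walks on the two graphs. We keep their observation that a core vertex has the same edges in both graphs. The walk decompositions and the ratio estimate are not needed.

Sarkar and Moore [4] and Wu *et al.* [7] bound random-walk quantities from a growing neighborhood by substituting extreme values for the unexplored part of the graph. The correction in Section 4.2 applies their idea.

### 2.2 Maximum principles

It is classical that averaging over neighbors preserves convex constraints. This vector form of the maximum principle appears, for instance, in Tutte's barycentric drawings [6]. The scalar form is a common tool in semi-supervised learning [1], and Thorpe and Wang [5] use it to bound the effect of perturbations on the HS. Our contribution is to notice that the bound of [2] is itself a convex constraint on the *pair* of solutions.

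## 3. INFERENCE ON A SUBGRAPH

We first recall the subgraphs of [2], then prove the bound, and then transfer it to the normalized Laplacian. Throughout, $0\le\varepsilon<1$.

### 3.1 ε-subgraphs

Let $e\supseteq l$ be a set of vertices and $W[e]$ be the subgraph that it induces. We write $F^*$ for the HS on $W$ and $F^e$ for the HS on $W[e]$. We set $\mathbf f_i^e=\mathbf 0$ outside $e$, and on any component of $W[e]$ that has no labeled vertex.

DEFINITION 1 ([2]). *The* core *is the set $e^+=\{i:\|\mathbf f_i^e\|_\infty>\varepsilon\}$, and the* surface *is $e\setminus e^+$. We call $W[e]$ an* ε-subgraph *if $e$ contains every neighbor in $W$ of every core vertex.*

Passing to an ε-subgraph removes no edge at a core vertex, so it does not change the row of $P$ at that vertex. Therefore:

$$\mathbf f_i^e=\sum_jp_{ij}\mathbf f_j^e\quad\text{for all }i\in e^+.\tag{2}$$

### 3.2 Error bound

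The following is the main result of [2].

PROPOSITION 1. *Let $W[e]$ be an ε-subgraph. Then every $i\in e^+$ satisfies:*

$$\|\mathbf f_i^e-\mathbf f_i^*\|_\infty\le\frac{1-\|\mathbf f_i^e\|_\infty}{1-\varepsilon}.$$

**Proof:** The matrices $F^{(t)}=P^tF^e$ have entries in $[0,1]$ and converge to $F^*$ by Equation 1. So it suffices to show, by induction on $t$, that every vertex $i$ satisfies:

$$\|\mathbf f_i^e\|_\infty+(1-\varepsilon)\|\mathbf f_i^e-\mathbf f_i^{(t)}\|_\infty\le1.\tag{3}$$

If $i\notin e^+$, the two terms are at most $\varepsilon$ and $1-\varepsilon$. If $i\in e^+$ and $t=0$, the first term is at most one and the second is zero. If $i\in e^+$ and $t>0$, then by Equation 2 and the triangle inequality, the left-hand side is at most:

$$\sum_jp_{ij}\Big(\|\mathbf f_j^e\|_\infty+(1-\varepsilon)\|\mathbf f_j^e-\mathbf f_j^{(t-1)}\|_\infty\Big)\le\sum_jp_{ij}\le1.\qquad\blacksquare$$

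The proof holds for every $\gamma\ge0$. Reading off one coordinate gives the lower bound of [2, Proposition 3]:

$$f_i^*[k]\ge f_i^e[k]-\frac{1-\|\mathbf f_i^e\|_\infty}{1-\varepsilon}\quad\text{for all }i\in e^+\text{ and all }k.$$

### 3.3 Normalized Laplacian

As in [2], let $\gamma=0$ and $w_{ii}=1$ for all $i$. Let $D$ be the diagonal matrix of degrees. The normalized Laplacian is $L_n=D^{-1/2}(D-W)D^{-1/2}$, and its HS is the matrix $H$ that has the given labeled rows and satisfies $(L_nH)_u=0$. We denote this solution by $H^*$ on $W$ and by $H^e$ on $W[e]$. The degree of $i\in e$ in $W[e]$ is $d_i^e$.

PROPOSITION 2. *Let $e_n^+=\{i\in e:(d_i^e)^{-1/2}\|\mathbf h_i^e\|_\infty>\varepsilon\}$, and suppose that $e$ contains $l$ and all neighbors of $e_n^+$. Then every $i\in e_n^+$ satisfies:*

$$d_i^{-1/2}\|\mathbf h_i^e-\mathbf h_i^*\|_\infty\le\frac{1-d_i^{-1/2}\|\mathbf h_i^e\|_\infty}{1-\varepsilon}.$$

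**Proof:** Put $\mathbf f_i^*=d_i^{-1/2}\mathbf h_i^*$, and $\mathbf f_i^e=(d_i^e)^{-1/2}\mathbf h_i^e$ for $i\in e$. By the formula for $L_n$, these are ordinary harmonic solutions on $W$ and $W[e]$. Their labeled rows lie in $[0,1]^c$, because all degrees are at least one.

The core of $F^e$ is $e_n^+$, and $d_i^e=d_i$ there. So the labeled rows of $F^e$ and $F^*$ can differ only outside the core. Let $F^{(0)}$ be $F^e$ with its labeled rows replaced by $F_l^*$, and let $F^{(t)}=P^tF^{(0)}$. The induction for Equation 3 uses the equality $\mathbf f_i^{(0)}=\mathbf f_i^e$ only on the core, so it applies unchanged. Now let $t\to\infty$. ■

This is the error bound of [2, Proposition 4]. That statement uses one symbol for both degrees, and the distinction matters when the core is defined. To see this, take the path $1,\dots,5$ with edge weights $\delta,\delta,3,3$, unit self-loops, and ends labeled by different classes. Let $e=\{1,2,3,5\}$ and $\varepsilon=\frac12$. For small $\delta$, using $d_i$ in place of $d_i^e$ in the definition of $e_n^+$ would give the core $\{1,2\}$. As $\delta\to0$, the scaled error at vertex 2 tends to $\frac12$, while the bound tends to zero.

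## 4. LOW CONFIDENCE PREDICTIONS

Proposition 1 of [2] asserts that $\|\mathbf f_i^*\|_\infty\le\varepsilon$ for all $i\in u\setminus e^+$. In this section, we disprove the assertion and then show how to recover it.

### 4.1 Counterexamples

Let $\gamma=0$, and let $A$ and $B$ be vertices labeled by classes 1 and 2. Join them by two paths, $A,a,b,B$ and $A,a',b',B$. Add a vertex $z$ adjacent to $b$ and $a'$. All edges have unit weight, and $e$ consists of all vertices except $z$. The probabilities of class 1 are as follows, as one checks by averaging at each unlabeled vertex.

| | $A$ | $a$ | $b$ | $z$ | $a'$ | $b'$ | $B$ |
|---|---|---|---|---|---|---|---|
| $W[e]$ | 1 | 2/3 | 1/3 | – | 2/3 | 1/3 | 0 |
| $W$ | 1 | 7/10 | 2/5 | 1/2 | 3/5 | 3/10 | 0 |

For $\varepsilon=\frac23$, the core is $\{A,B\}$ and $W[e]$ is an ε-subgraph. It is also the subgraph returned by Algorithm 1 of [2]. Yet the surface vertex $a$ has confidence $\frac7{10}>\varepsilon$ on $W$.

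The example extends to the normalized Laplacian. Give every edge weight $\delta$ and add unit self-loops. The scaled solutions of Section 3.3 are then those in the table multiplied by $(1+2\delta)^{-1/2}$, so the violation persists for small $\delta$.

The faulty step is Equation 7 of [2]. It treats the part of a walk after its last visit outside $e$ as a random walk on $W[e]$. That part is a walk on $W$ conditioned to remain in $e$, which in general has a different law. Raising the threshold in the conclusion does not save the claim.

PROPOSITION 3. *For every $\varepsilon\in(\frac12,1)$ and $\eta>0$, there is a two-class graph with an ε-subgraph and a surface vertex $s$ such that $f_s^*[1]>1-\eta$.*

**Proof:** A *track* of scale $\lambda$ is a path $A,a,b,B$ with new inner vertices and edge weights $\frac\lambda{1-\varepsilon},\frac\lambda{2\varepsilon-1},\frac\lambda{1-\varepsilon}$. If $W[e]$ is a union of tracks, then $\mathbf f_a^e=(\varepsilon,1-\varepsilon)$ and $\mathbf f_b^e=(1-\varepsilon,\varepsilon)$ on each of them. So $W[e]$ is an ε-subgraph with core $\{A,B\}$.

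Start with one track, and fix $\rho$ with $\frac{1-\varepsilon}\varepsilon<\rho<1$. Suppose that the current graph has a surface vertex $s$ with $f_s^*[2]=q>0$. Add a track $A,a,b,B$ of scale $\delta^2$ to both the graph and the subgraph. Also add a vertex $z\notin e$, joined to $s$ and $b$ by edges of weight $\delta$.

As $\delta\to0$, the matrix $P$ has a limit in which the old vertices have their old rows. In this limit, $b$ moves to $z$, and $z$ moves to $s$ or $b$ with equal probabilities. The vertex $a$ moves to $b$ with probability $\frac{1-\varepsilon}\varepsilon$, and to $A$ otherwise. Every vertex can still reach a label, so the limit of $I-P_{uu}$ is invertible and the HS converges.

The limiting solution has $f_b[2]=f_z[2]=f_s[2]=q$ and $f_a[2]=\frac{1-\varepsilon}\varepsilon q$. Hence $f_a^*[2]\le\rho q$ for small $\delta>0$. Repeat with $s=a$ until $f_s^*[2]<\eta$. The two class probabilities sum to one, which gives the claim. ■

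### 4.2 A corrected guarantee

Both guarantees hold if the vertices outside $e$ are held at ε instead of being deleted. Let $\bar F$ be the HS on $W$ when each vertex outside $e$ is treated as labeled, with the row $(\varepsilon,\dots,\varepsilon)$. As with $F^e$, the only unknown rows are those in $e\setminus l$.

PROPOSITION 4. *Let $\bar e^+=\{i:\|\bar{\mathbf f}_i\|_\infty>\varepsilon\}$, and suppose that $e$ contains $l$ and all neighbors of $\bar e^+$. Then $F^*\le\bar F$ entrywise. In particular, $\|\mathbf f_i^*\|_\infty\le\varepsilon$ for all $i\notin\bar e^+$. Moreover, every $i\in\bar e^+$ satisfies:*

$$\|\bar{\mathbf f}_i-\mathbf f_i^*\|_\infty\le\frac{1-\|\bar{\mathbf f}_i\|_\infty}{1-\varepsilon}.$$

**Proof:** Let $P$ be the matrix of the original problem on $W$. The matrices $P\bar F$ and $\bar F$ agree on $e$. A vertex outside $e$ has no neighbor in $\bar e^+$, so the entries in its row of $P\bar F$ are at most ε. Thus $P\bar F\le\bar F$. Since $P$ is nonnegative, Equation 1 gives $F^*=\lim_tP^t\bar F\le\bar F$.

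The matrix $\bar F$ has entries in $[0,1]$, has the given rows on $l$, and satisfies Equation 2 on $\bar e^+$. So the proof of Proposition 1 applies with $\bar F$ in place of $F^e$. ■

The growth rule of [2] produces a suitable set $e$ when it is run with $\bar F$. Start from $l$ and its neighbors, compute $\bar F$, add the neighbors of $\bar e^+$, and repeat until nothing is added.

## 5. CONCLUSIONS

The subgraph bound of Ganu and Kveton is an invariant of label propagation. It holds trivially outside the core, and averaging preserves it inside the core. This gives a proof in a few lines, with no loss in the constant. Their guarantee for vertices outside the core is false as stated, but it holds when the omitted vertices are clamped at ε. We have not studied how this change affects the size of the subgraphs in practice.
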